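# A Direct Convergence Proof for Outer Approximation Algorithms for the Single Reverse Polar Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence of the three cutting plane algorithms of Bigi, Frangioni and Zhang for the Single Reverse Polar problem. Two elementary estimates replace their hierarchy of conditions and the separate analyses of the three algorithms. The setting is theirs: compact convex constraints, an interior low point, bounded oracle answers, supporting cuts (or other cuts for which their argument applies), and a bound on the initial value for two of the algorithms. With a positive tolerance the algorithms stop at an approximately optimal value. With zero tolerance the values converge to the optimal one if the problem is regular. Under their sufficient condition for regularity, the same estimates show that the optimality gap shrinks linearly along the improving iterations.

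**Keywords:** *Single reverse polar problems, approximate oracles, cutting plane algorithms, rate of convergence*

**AMS Subject Classification:** *90C26, 90C46, 90C33*

## 1 Introduction

The Single Reverse Polar problem (SRP) asks to minimize a separable convex function over a product of two convex sets, subject to one bilinear constraint. It was introduced by Bigi, Frangioni and Zhang [1] (see also the thesis [2]), and it includes the canonical DC problem and separable programs with linear complementarity constraints. The main result of [1] is the global convergence of three outer approximation algorithms, $R_1$, $R_2$ and $R_3$, which check optimality only through an approximate oracle. They extend the methods of [3], which in turn build on Tuy's approach to reverse convex programs [4].

The proof in [1] goes through thirteen lemmas and propositions, and it calls on the Basic Outer Approximation Theorem of Horst and Tuy [5, Theorem II.1]. Convergence is first reduced to abstract asymptotic conditions, and these are reduced to the vanishing of the stepsizes. The stepsizes are then shown to exist and to vanish, one algorithm at a time. We know of no shorter proof in the literature.

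In this paper, we bound the violation of the optimality condition directly. If an iteration improves the current value, the violation is at most a constant times the improvement. If it only adds cuts, the violation is at most a constant times the distance from the oracle's answer to any later answer obtained before the next improvement. Neither quantity can stay away from zero forever, and convergence follows. The first bound comes from one inequality shared by the three algorithms, which also shows that their steps exist. No result of [1] or [5] is used.

The algorithms and the convergence statement belong to [1], and so does the idea of measuring the slope of the objective function from a low point [1, Lemmas 5.1 and 5.3]. Our contribution is to turn that idea into a uniform decrease estimate, which makes the intermediate conditions unnecessary. Comparing an iterate with the later ones is the classical argument of Kelley [6]. Supporting cuts are due to Veinott [7], and Serrano, Schwarz and Gleixner [8] showed that they are Kelley's cuts for a gauge function. Counting cuts by packing is also standard; see Pirani [9] for a recent use in DC optimization.

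Section 2 recalls the problem and the algorithms, and Section 3 contains the two estimates. Section 4 proves the theorem. It also shows by examples that two hypotheses which are partly implicit in [1], regularity and some control on the cuts, cannot be dropped. Section 5, on which the proof does not depend, derives rates of convergence, and Section 6 concludes.

## 2 The Problem and the Algorithms

### 2.1 The Single Reverse Polar Problem

Let $\Omega,\Gamma\subset\mathbb R^n$ be compact convex sets, and let $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex functions, finite on $\Omega$ and $\Gamma$ respectively. Writing $wx$ for the scalar product and fixing $\alpha\in\mathbb R$, we set

$$C=\Omega\times\Gamma,\qquad F(x,w)=f(x)+g(w),\qquad h(x,w)=wx-\alpha .$$

The problem is

$$(SRP)\qquad \gamma^*=\inf\{F(p)\mid p\in C,\ h(p)\ge 0\}.$$

As in [1], we assume throughout that it is feasible and that there is a *low point*

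$$o=(\bar x,\bar w)\in\operatorname{int}C\quad\text{with}\quad F(o)<\gamma^* .$$

In particular, $o$ is infeasible. We call $x$ and $w$ the *blocks* of $(x,w)$, and we use the norm $\|(x,w)\|=\max\{\|x\|,\|w\|\}$, where the norms of the blocks are Euclidean.

The quality of an approximate value is measured by

$$\phi(t)=\inf\{F(p)\mid p\in C,\ h(p)>t\},\qquad t\ge0,$$

with $\inf\emptyset=+\infty$. This function is nondecreasing. Moreover, $\phi(t)\to\phi(0)$ as $t\downarrow0$, because a point with $h(p)>0$ satisfies $h(p)>t$ for all small $t$. The problem is *regular* if $\phi(0)=\gamma^*$.

### 2.2 The Stepsize Rules

The algorithms differ in how they move a point $p=(z,v)\in C$ with $h(p)>0$ to the surface $h=0$. Write

$$z-\bar x=a_1y,\qquad v-\bar w=a_2u,$$

where $a_1,a_2\ge0$ and $y,u$ are unit vectors. Define the *slopes*

$$\sigma_1=\frac{f(z)-f(\bar x)}{a_1},\qquad \sigma_2=\frac{g(v)-g(\bar w)}{a_2},$$

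with $\sigma_i=0$ if $a_i=0$. Each rule moves along

$$p(\lambda)=(z-\lambda d_1y,\ v-\lambda d_2u),$$

with the following speeds:

- $R_1$: $(d_1,d_2)=(a_1,a_2)$;
- $R_2$: $(d_1,d_2)=(0,1)$ if $\sigma_1\le\sigma_2$, and $(d_1,d_2)=(1,0)$ otherwise;
- $R_3$: $d_i=1$ if $\sigma_i>0$, and $d_i=0$ otherwise.

A value $\lambda\ge0$ is *admissible* if $\lambda d_i\le a_i$ for $i=1,2$, so that neither block passes the corresponding block of $o$. The rule outputs the point $q=p(\lambda)$ with $\lambda$ admissible and $h(q)=0$. These are the rules (28), (32) and (34) of [1].

The last two rules are used with an initial value not exceeding

$$\hat\gamma=\inf\{F(x,w)\mid (x,w)\text{ is feasible, and }x=\bar x\text{ or }w=\bar w\}\in[\gamma^*,+\infty].$$

This is condition (23) of [1].

### 2.3 The Outer Approximation Scheme

Fix tolerances $0<\varepsilon<\bar\varepsilon\le1$ and $\varepsilon'\ge0$, and put $\delta=\varepsilon'/\bar\varepsilon$. At iteration $k$ we have a value $\gamma^k\ge\gamma^*$ and a closed convex set $P^k=S^k\times Q^k\supseteq C$. Let

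$$V^k=\sup\{h(p)\mid p\in P^k,\ F(p)\le\gamma^k\}.$$

The *oracle* either certifies that $V^k\le\delta$, or returns $\bar p^k=(\bar z^k,\bar v^k)\in P^k$ such that

$$F(\bar p^k)\le\gamma^k,\qquad h(\bar p^k)\ge\bar\varepsilon V^k,\qquad V^k>\delta. \tag{1}$$

We write the two nested loops of [1] as a single one, borrowing the terms "null" and "serious" from bundle methods.

**Algorithm 1** Outer approximation scheme

0. Choose $\gamma^1\in[\gamma^*,+\infty]$ and $P^1\supseteq C$. Set $k=1$.
1. Call the oracle. If it certifies $V^k\le\delta$, stop.
2. Let $p^k=(z^k,v^k)=(1-\beta^k)\bar p^k+\beta^k o$, where $\beta^k\in[0,1)$ is the least value for which $p^k\in C$.
3. *Null iteration.* If $h(p^k)<\varepsilon V^k$, obtain $P^{k+1}$ by adding cuts to $P^k$, and set $\gamma^{k+1}=\gamma^k$.
4. *Serious iteration.* Otherwise, compute $q^k$ from $p^k$ by $R_1$, $R_2$ or $R_3$. Choose any $\gamma^{k+1}\in[\gamma^*,F(q^k)]$ and any $P^{k+1}\supseteq C$.
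5. Increase $k$ by one and return to Step 1.

The cuts at Step 3 are *supporting cuts*. If $\bar z^k\notin\Omega$, then $S^k$ is intersected with a closed halfspace which contains $\Omega$ and whose boundary passes through the point where $[\bar x,\bar z^k]$ meets $\partial\Omega$. The same is done for $\bar v^k$, $\Gamma$ and $Q^k$.

Since $V^k$ may be unknown, the test at Step 3 may be replaced by $h(p^k)<(\varepsilon/\bar\varepsilon)h(\bar p^k)$. With either test, (1) gives

$$\begin{aligned} h(p^k)&\ge\varepsilon V^k &&\text{at serious iterations},\\ h(\bar p^k)-h(p^k)&>(\bar\varepsilon-\varepsilon)V^k &&\text{at null iterations}.\end{aligned}\tag{2}$$

Following [1], we assume that the points $\bar p^k$ are bounded along any infinite run of consecutive null iterations. This is automatic if the sets $P^k$ are bounded.

The basic choice at Step 4 is $\gamma^{k+1}=F(q^k)$. The freedom left there covers the purging of cuts, the mixed rule of [1, Remark 5.1], and the improvements of [1, Section 5.5].

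## 3 Two Basic Estimates

Put

$$D=\max_{x\in\Omega}\|x-\bar x\|+\max_{w\in\Gamma}\|w-\bar w\|,\qquad \tau=\frac{\gamma^*-F(o)}{D}>0 .$$

Let $L>0$ be a Lipschitz constant of $h$ on $C$, and set $c=\tau/L$. The first estimate treats the three rules together.

**Lemma 3.1** *Let $p\in C$ satisfy $h(p)>0$. For the rules $R_2$ and $R_3$, suppose also that $F(p)\le\hat\gamma$. Then the output $q$ exists, is unique and feasible, and satisfies*

$$F(p)-F(q)\ \ge\ \tau\|p-q\|\ \ge\ c\,h(p).$$

**Proof.** Since $p$ is feasible,

$$\sigma_1a_1+\sigma_2a_2=F(p)-F(o)\ge\gamma^*-F(o)\ge\tau(a_1+a_2)>0. \tag{3}$$

Hence the larger slope is at least $\tau$. Every rule therefore has $(d_1,d_2)\ne0$ and

$$\sigma_1d_1+\sigma_2d_2\ge\tau\max\{d_1,d_2\}.$$

For $R_1$ this follows at once from (3). For $R_2$ and $R_3$, a block with the larger slope has speed $1$, and the other block contributes a nonnegative term.

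No rule moves a block with $a_i=0$, so the admissible values form an interval $[0,\bar\lambda]$ with $\bar\lambda>0$. On this interval $p(\lambda)\in C$, and the convexity of $f$ and $g$ gives

$$F(p)-F(p(\lambda))\ge\lambda(\sigma_1d_1+\sigma_2d_2)\ge\tau\|p-p(\lambda)\|. \tag{4}$$

The end point $p(\bar\lambda)$ is infeasible. Indeed, for $R_1$ it is $o$. For $R_2$ and $R_3$ it has a block in common with $o$, while (4) gives $F(p(\bar\lambda))<F(p)\le\hat\gamma$.

Thus $h(p(\lambda))$, a polynomial of degree at most two, is positive at $0$ and negative at $\bar\lambda$. It has exactly one root in between, and this root defines $q$. The estimate follows from (4) and $h(p)=h(p)-h(q)\le L\|p-q\|$. □

The second estimate is a quantitative form of the line segment principle of convex analysis [10, Theorem 6.1]. Fix $r>0$ such that $C$ contains the ball of radius $r$ about $o$.

**Lemma 3.2** *Let $H\supseteq C$ be convex, and suppose that $p=(1-\beta)\bar p+\beta o\notin\operatorname{int}H$, where $0<\beta<1$. Then $\|\bar p-p'\|\ge r\beta$ for every $p'\in H$.*

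**Proof.** Otherwise $o'=o+\frac{1-\beta}{\beta}(\bar p-p')$ is at distance less than $r$ from $o$, so it lies in $\operatorname{int}H$. Then $p=(1-\beta)p'+\beta o'\in\operatorname{int}H$, a contradiction. □

## 4 Global Convergence

Let $\gamma^\infty$ be the infimum of the values $\gamma^k$ produced by Algorithm 1. The following theorem contains the convergence results of [1, Sections 4 and 5].

**Theorem 4.1** *Under the assumptions of Section 2, suppose that $\gamma^1\le\hat\gamma$ if $R_2$ or $R_3$ is used. Then Algorithm 1 is well defined, the values $\gamma^k$ do not increase, and*

$$\gamma^*\le\gamma^\infty\le\phi(\delta).$$

*If $\varepsilon'>0$, the algorithm stops after finitely many oracle calls. If $\varepsilon'=0$ and $(SRP)$ is regular, then $\gamma^\infty=\gamma^*$.*

*The same holds with any other cuts valid for $C$, provided that along each infinite run of consecutive null iterations the points $\bar p^k$ have a cluster point in $C$.*

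**Proof.** By convexity, $F(p^k)\le\gamma^k$. At a serious iteration $h(p^k)\ge\varepsilon V^k>0$. By induction, Lemma 3.1 applies at each such iteration and yields a finite value $\gamma^{k+1}$ with

$$\gamma^*\le\gamma^{k+1}\le F(q^k)\le\gamma^k-c\,\varepsilon V^k. \tag{5}$$

We claim that $\inf_kV^k=0$ if the algorithm never stops. If there are infinitely many serious iterations, this is immediate from (5), as their values $V^k$ have a finite sum.

Otherwise, all iterations from some index on are null. Their points $\bar p^k$ lie in a ball of some radius $K$ about $o$, on which $h$ has a Lipschitz constant $L_K$. For these iterations, (2) gives

$$0<(\bar\varepsilon-\varepsilon)V^k<h(\bar p^k)-h(p^k)\le L_KK\beta^k. \tag{6}$$

Hence $\beta^k>0$ and $p^k\in\partial C$, say $z^k\in\partial\Omega$. Then $\bar z^k\notin\Omega$ and the supporting cut passes through $z^k$, so $p^k\notin\operatorname{int}P^{k+1}$. All later answers of the oracle lie in $P^{k+1}$. Lemma 3.2 with $H=P^{k+1}$ therefore gives

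$$r\beta^k\le\|\bar p^k-\bar p^j\|\qquad\text{for all } j>k. \tag{7}$$

A bounded infinite sequence has pairs of arbitrarily close terms, so (6) and (7) prove the claim. For the other cuts allowed in the statement, Lemma 3.2 with $H=C$ gives $r\beta^k\le\operatorname{dist}(\bar p^k,C)$, and (6) again proves the claim.

Since $V^k>\delta$ whenever the algorithm continues, the claim forces termination when $\delta>0$. Whether or not the algorithm stops, we now have $\inf_kV^k\le\delta$. If $p\in C$ and $F(p)<\gamma^\infty$, then $h(p)\le V^k$ for every $k$, so $h(p)\le\delta$. This says that $\gamma^\infty\le\phi(\delta)$, which completes the proof. □

As $\delta\le\varepsilon'/\varepsilon$, the error bound $\phi(\varepsilon'/\varepsilon)$ of [1] follows.

**Remark 4.1** The abstract conditions of [1] are now consequences. Summing the estimate of Lemma 3.1 over the serious iterations shows that $\sum\|p^k-q^k\|$ and $\sum h(p^k)$ are finite. This gives the vanishing step condition (26) of [1] and the asymptotic condition (17) there. Also, the last paragraph of the proof uses only $\inf_kV^k\le\delta$. With $P^k=C$ and $\delta=0$, it proves the abstract convergence result [1, Proposition 4.1] for regular problems.

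In [1] the cuts are described as strictly separating hyperplanes, with supporting cuts as the concrete instance. The proof there then appeals to [5, Theorem II.1] to place all cluster points of the oracle's answers in $C$. The last part of Theorem 4.1 thus covers every separation routine for which that proof works. Strict separation alone is not enough, as the next example shows.

**Example 4.1** Take $n=\alpha=1$, $\Omega=\Gamma=[-2,2]$, $F(x,w)=x^2+w^2$ and $o=(0,0)$. Let $\gamma^1=+\infty$, $\varepsilon=1/2$ and $\bar\varepsilon=\varepsilon'=1$. Strictly separating cuts can produce $S^k=Q^k=[-2,3+1/k]$. Then $\bar p^k=(3+1/k,3+1/k)$, $V^k>8$ and $p^k=(2,2)$. Since $h(p^k)=3<\varepsilon V^k$, every iteration is null and the algorithm never stops.

Regularity is assumed in [1] for the sufficiency of the optimality condition, although it is not repeated in [1, Proposition 4.1]. Without it, $\phi(0)$ cannot be replaced by $\gamma^*$.

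**Example 4.2** Take $n=\alpha=1$, $\Omega=\Gamma=[-1,2]$, $F(x,w)=(x+\frac12)^2+(w+\frac12)^2$ and $o=(-\frac12,-\frac12)$. The optimal solution is $(-1,-1)$, and $\gamma^*=1/2$. A point of $C$ with $wx>1$ has positive coordinates, so

$$F(x,w)\ge2wx+2\sqrt{wx}+1/2>9/2 .$$

With $P^1=C$ and $\gamma^1=F(1,1)=9/2$ we get $V^1=0$. The algorithm stops at the value $9/2$, even if $\varepsilon'=0$.

## 5 Rates of Convergence

The rate of convergence is left open in [1, Section 5.5]. Since inequalities (5)–(7) are explicit, they bound the number of iterations.

**Corollary 5.1** *In Theorem 4.1, suppose that the cuts are supporting, $\delta>0$, $\gamma^1$ is finite, and all the sets $P^k$ lie in the ball of radius $K$ about $o$. Then there are at most $(\gamma^1-\gamma^*)/(c\varepsilon\delta)$ serious iterations. There are at most $(1+2K/\rho)^{2n}$ consecutive null iterations, where*

$$\rho=\frac{r(\bar\varepsilon-\varepsilon)\delta}{L_KK}.$$

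**Proof.** The first bound follows from (5) and $V^k>\delta$. By (6) and (7), the points $\bar p^k$ in a run of null iterations are more than $\rho$ apart. The balls of radius $\rho/2$ about them are disjoint and lie in a ball of radius $K+\rho/2$ in $\mathbb R^{2n}$. Comparing volumes gives the second bound. □

More can be said if some optimal solution can be given a positive value of $h$ by changing only one block within $C$. This is the hypothesis of [1, Theorem 3.1], in the form given in [1, Remark 3.1]. Part (i) below recovers that theorem, and the same segment yields part (ii).

**Theorem 5.1** *Suppose that an optimal solution $p^*$ has a block in common with some $p'\in C$ such that $h(p')>0$. Choose any finite $G>F(p')$, and put $M=(G-\gamma^*)/h(p')$. Then:*

*(i) $(SRP)$ is regular, and $\phi(t)\le\gamma^*+Mt$ for $0\le t<h(p')$;*

*(ii) under the hypotheses of Theorem 4.1, every serious iteration with $\gamma^k\le G$ satisfies*

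$$\gamma^{k+1}-\gamma^*\le\Big(1-\frac{c\varepsilon}{M}\Big)(\gamma^k-\gamma^*).$$

**Proof.** Let $p_\theta=(1-\theta)p^*+\theta p'$ for $\theta\in[0,1]$. One block is constant along this segment, so $h$ is affine on it. Therefore

$$h(p_\theta)\ge\theta h(p'),\qquad F(p_\theta)\le\gamma^*+\theta(G-\gamma^*).$$

Letting $\theta\downarrow t/h(p')$ gives the bound in (i), and the case $t=0$ gives regularity. For $\theta=(\gamma^k-\gamma^*)/(G-\gamma^*)$ we have $F(p_\theta)\le\gamma^k$. Hence $V^k\ge h(p_\theta)\ge(\gamma^k-\gamma^*)/M$, and (ii) follows from (5). □

If $\gamma^1$ is finite, we may take $G\ge\gamma^1$. By (5), a serious iteration requires $\gamma^k-\gamma^*>c\varepsilon\delta$. Under the hypotheses of (ii), the number of serious iterations is therefore $O(\log(1/\delta))$ as $\delta\downarrow0$.

## 6 Conclusions

The convergence of the three algorithms of [1] rests on two facts. Each stepsize rule lowers the objective function in proportion to the distance travelled. Each null iteration with supporting cuts keeps the oracle away from its last answer until the next improvement. These facts give the existence of the steps, finite termination for positive tolerances and the error bound in a single argument. They also give iteration bounds, which count oracle calls only and say nothing about the cost of the nonconvex problem that each call must approximately solve.
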